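# Integrality Gaps of Formulations for the Shared Multicast Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Shared Multicast Tree (SMT) problem, $k$ destinations in a wireless network with symmetric power requirements are connected by one tree, which all of them use for sending. Ivanova and Haugland found that the LP relaxation of their four-index formulation $\mathcal X_3$ is almost exact in small random instances. We determine its worst-case behaviour. Its integrality gap is at most $2\ln k+3$ and at least $2\ln k-O(\ln\ln k)$, which is asymptotically twice the gap of set cover. For nodes in the plane with path-loss exponent at least 2, the gap is below 7.22, whereas the two weaker formulations on which $\mathcal X_3$ is built have unbounded gap.

We also analyze the strengthening in which the fractional solution must dominate a convex combination of trees for every set of $\ell\ge2$ destinations. Its gap is $2\ln(k/\ell)\pm O(\ln\ln k)$. The upper bounds for $\mathcal X_3$ come from a polynomial-time greedy algorithm, whose guarantee holds for all sources at once. As a consequence, the largest factor by which network coding reduces multicast energy in lossless, interference-free symmetric networks is $(2+o(1))\ln k$.

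**Keywords** Wireless communication, multicast tree, LP bound, integrality gap, approximation algorithm, network coding

## 1 Introduction

A wireless transmission reaches every device within its range, so a sender pays only for the most demanding of its receivers (Wieselthier et al. 2000). When several devices exchange messages, routing is simplest if all messages follow the same tree. The SMT problem asks for such a tree of minimum total energy.

Ivanova and Haugland (2019) develop integer programming (IP) models for SMT, including a sequence $\mathcal X_1,\mathcal X_2,\mathcal X_3$ of increasing strength. In eight of their nine classes of small planar instances, the average LP bound of $\mathcal X_3$ is at least 99.7% of the optimum. The bounds of $\mathcal X_1$ and $\mathcal X_2$ lie between 62% and 86%. Their theorems compare the relaxations with one another, but not with the integer optimum. They propose stronger valid inequalities and approximation algorithms as subjects for further work.

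This raises three questions. How far can the bound of $\mathcal X_3$ be from the optimum? Does planar geometry help? How much is gained by passing from pairs of destinations, which $\mathcal X_3$ treats jointly, to larger sets?

### 1.1 Related problems

With only one source, SMT becomes the Minimum Energy Multicast (MEM) problem. When every node is a destination, it becomes the Shared Broadcast Tree (SBT) problem. The cut relaxation of MEM equals the minimum energy per packet achievable with network coding in a lossless, interference-free network (Wu et al. 2005; Lun et al. 2006). Its integrality gap is therefore the advantage of coding over routing.

### 1.2 Contributions

All results assume symmetric power requirements, and $k$ is the number of destinations.

- The integrality gap of $\mathcal X_3$ is $(2+o(1))\ln k$. A polynomial-time algorithm finds a tree within a factor $2\ln k+3$ of the LP bound (Theorems 1 and 4).
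- In the plane, with power equal to distance raised to $\alpha\ge2$, the factor is below 7.22, and below 4.2 for SBT (Theorem 2). The gaps of $\mathcal X_1$ and $\mathcal X_2$ are unbounded even on a line (Proposition 1).
- Requiring the solution to dominate a convex combination of trees for every set of at most $\ell$ destinations leaves a gap of $2\ln(k/\ell)\pm O(\ln\ln k)$ (Theorems 3 and 4). Such constraints thus change the leading term only when they involve $k^{\Omega(1)}$ destinations at a time.
- The largest energy advantage of network coding, in the model above, is $(2+o(1))\ln k$ (Corollary 1).

### 1.3 Scope and structure of the paper

We concentrate on $\mathcal X_3$, the model to which Ivanova and Haugland apply constraint generation. Section 2 reviews earlier work, and Sections 3 and 4 define the problem and the models. Upper bounds are proved in Section 5 and lower bounds in Section 6. Section 7 concludes.

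## 2 Literature Overview

Papadimitriou and Georgiadis (2006) introduce SBT. They construct a tree within a factor $2H(|V|-1)$ of the integer optimum for every source, where $H$ is the harmonic function. Yuan and Haugland (2012) formulate SBT as an IP, and Ivanova (2016) introduces SMT. Flow and cut models for MEM are studied by Bauer et al. (2008) and Leggieri et al. (2008).

Caragiannis et al. (2006) reduce symmetric MEM to the node-weighted Steiner tree problem. With the algorithm of Guha and Khuller (1999), this gives a ratio of about $2.7\ln k$ against the integer optimum. Guha et al. (1999) prove that the node-weighted problem has a logarithmic integrality gap. A logarithmic order is therefore to be expected here too. The usual lower bounds come from set cover, whose gap is $(1+o(1))\ln k$ and which is NP-hard to approximate within $(1-\varepsilon)\ln k$ (Dinur and Steurer 2014). We know of no published symmetric instances with an asymptotically larger gap.

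Symmetry is essential. The flow relaxation of the directed Steiner tree problem has gap $\Omega(\sqrt k)$ (Zosin and Khuller 2002), and Hajiaghayi and Yun (2026) give lower bounds for general formulations of that problem. Section 6 adapts an idea of Zosin and Khuller: the flow to a terminal reaches a set through a part that does not contain the terminal.

For Euclidean networks, Ambühl (2005) shows that the minimum spanning tree is a 6-approximation for planar broadcast, and Goel and Khanna (2008) bound the coding advantage by a constant. The algorithm closest to ours is that of Caragiannis et al. (2013). It contracts transmissions greedily in a spanning tree, and has ratio 4.2 against the integer optimum for planar broadcast. To admit non-destinations, we combine it with the loss contraction of Robins and Zelikovsky (2005). The comparison with the LP uses moats as in Goemans and Williamson (1995), and plays the role of the bridge lemma of Byrka et al. (2013).

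## 3 The Minimum Shared Multicast Tree Problem

### 3.1 Assumptions and notation

The network is a complete graph $G=(V,E)$ with destinations $D\subseteq V$, where $k=|D|\ge2$. The arc set $A$ contains both orientations of each edge. Edge $\{i,j\}$ has cost $p_{ij}=p_{ji}>0$. Following Ivanova and Haugland (2019), we assume that edges with a common end node have distinct costs, and write $W_{ij}=\{u\ne i:p_{iu}\ge p_{ij}\}$.

Shortest-path distance with respect to $p$ is denoted $d$, also between node sets. For a vector $f$ on $A$, the sums over the arcs entering and leaving node $i$ are $f(\delta^-(i))$ and $f(\delta^+(i))$. We call them the in-degree and out-degree of $i$.

### 3.2 Problem definition

For a tree $T$ containing $s$, let $T^s$ be $T$ directed away from $s$. The power needed to send from $s$ is

$$P_s(T)=\sum_i\max\{p_{ij}:(i,j)\in T^s\},$$

where an empty maximum is zero.

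**Problem 1** Find a tree $T$ containing $D$ that minimizes $c(T)=\sum_{s\in D}P_s(T)$.

Let $z^*$ denote the optimum, and $z(\mathrm{LP}(\mathcal M))$ the value of the continuous relaxation of a model $\mathcal M$. The *integrality gap* $\Gamma(\mathcal M,k)$ is the supremum of $z^*/z(\mathrm{LP}(\mathcal M))$ over instances with $k$ destinations.

## 4 IP Formulations

### 4.1 The models of Ivanova and Haugland [$\mathcal X_1,\mathcal X_2,\mathcal X_3$]

Variable $y_{ij}$ indicates an edge of $T$, $X^s_{ij}$ an arc of $T^s$, and $x^{st}_{ij}$ an arc on the path from $s$ to $t$. Variable $\pi^s_{ij}$ indicates the most expensive arc leaving $i$ in $T^s$. Put $\Pi^s_{ij}=\sum_{u\in W_{ij}}\pi^s_{iu}$.

The objective is to minimize $\sum_{s\in D}\sum_{(i,j)\in A}p_{ij}\pi^s_{ij}$. The constraints, for all distinct $s,t\in D$, are

$$X^s(\delta^-(s))=0,\qquad X^s(\delta^-(t))=1,\tag{1a}$$
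$$y_{ij}\le X^s(\delta^-(i))\le1\qquad i\notin D,\ j\neq i,\tag{1b}$$
$$X^s_{ij}+X^s_{ji}=y_{ij}\qquad\{i,j\}\in E,\tag{1c}$$
$$X^s_{ij}\le\Pi^s_{ij}\qquad(i,j)\in A,\tag{1d}$$
$$X^s(\delta^-(i))\le X^s(\delta^+(i))\qquad i\notin D,\tag{1e}$$
$$\sum_{j\ne s}\pi^s_{sj}=1,\qquad\sum_{j\ne i,s}\pi^s_{ij}=X^s(\delta^-(i))\qquad i\notin D,\tag{1f}$$
$$x^{st}(\delta^-(t))=1,\qquad x^{st}(\delta^-(i))=x^{st}(\delta^+(i))\qquad i\ne s,t,\tag{1g}$$
$$x^{st}_{ij}=x^{ts}_{ji},\qquad x^{st}_{ij}\le X^s_{ij}\qquad(i,j)\in A,\tag{1h}$$
$$\sum_{u\in W_{ij}}x^{st}_{iu}\le\Pi^s_{ij}\qquad(i,j)\in A.\tag{1i}$$

Model $\mathcal X_1$ consists of (1a)–(1d), model $\mathcal X_2$ of (1a)–(1f), and model $\mathcal X_3$ of (1a)–(1i). Given (1c), the first inequality in (1b) is equivalent to the original $X^s_{ij}\le\sum_{u\ne i,j}X^s_{ui}$. In the relaxations, all variables lie in $[0,1]$.

**Proposition 1** *The gaps of $\mathcal X_1$ and $\mathcal X_2$ are unbounded, even if $k=2$, the nodes are collinear, and the costs are distances raised to a fixed power $\alpha\ge2$.*

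*Proof* Place $s$ at 0 and $t$ at 1. Place $m\ge2$ *left* nodes within distance $\eta$ of $s$ and $m$ *right* nodes within distance $\eta$ of $t$, with all distances distinct. Every feasible tree joins the two groups, so $z^*\ge2-o(1)$ as $\eta\to0$.

Let $X^s$ be $1/m$ on arcs from $s$ to left nodes, $1/m^2$ on arcs from left to right nodes, and $1/m$ on arcs from right nodes to $t$. Let $X^t$ be its reverse.

In $\pi^s$, node $s$ puts weight 1 on its farthest left node. Each left node puts $1/m^2$ on its farthest right node and $1/m-1/m^2$ on another left node. Each right node puts $1/m$ on $t$. Define $\pi^t$ symmetrically. Then (1a)–(1f) hold, and the cost tends to $2/m$. □

### 4.2 Extension to sets of destinations [$\mathcal H_\ell$]

Constraints (1g)–(1i) require a fractional path between any two destinations to fit under $X$ and $\pi$. For $2\le\ell\le k$, model $\mathcal H_\ell$ adds to $\mathcal X_3$ the corresponding requirement for trees. For every $R\subseteq D$ with $2\le|R|\le\ell$, there must be a random tree $T_R$ containing $R$ such that, for all $s\in R$ and $(i,j)\in A$,

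$$\Pr[(i,j)\in T_R^s]\le X^s_{ij},\tag{2a}$$
$$\Pr[(i,u)\in T_R^s\text{ for some }u\in W_{ij}]\le\Pi^s_{ij}.\tag{2b}$$

These constraints are valid, and linear in the probabilities. Consider any nonnegative combination of the quantities $X^s_{ij}$ and $\Pi^s_{ij}$ with $s\in R$. Constraints (2a)–(2b) imply every lower bound on it that holds for all trees containing $R$. In particular, (2b) gives

$$\mathbb E\,P_s(T_R)\le\sum_{(i,j)\in A}p_{ij}\pi^s_{ij}\qquad s\in R,\tag{3}$$

so $\mathrm{LP}(\mathcal H_k)$ has value $z^*$.

### 4.3 The cut relaxation

We regard an arc $h=(i,j)$ as a *transmission* with sender $v_h=i$, power $p_h=p_{ij}$ and range $N_h=\{i\}\cup\{u:p_{iu}\le p_h\}$. It *enters* $B\subseteq V$ if $v_h\notin B$ and $N_h\cap B\ne\emptyset$.

A *fractional assignment for $s\in D$* is a vector $\xi\ge0$ on $A$ satisfying

$$\sum_{h\text{ enters }B}\xi_h\ge1\qquad B\subseteq V\setminus\{s\},\ B\cap D\ne\emptyset.\tag{4}$$

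Its cost is $\sum_hp_h\xi_h$, and $z_s$ denotes the minimum cost.

**Lemma 1** *In every feasible solution to $\mathrm{LP}(\mathcal X_3)$, $\pi^s$ is a fractional assignment for $s$. Hence $z(\mathrm{LP}(\mathcal X_3))\ge k\min_sz_s$.*

*Proof* Let $B$ be as in (4), and let $t\in B\cap D$. By (1h) and (1a), $x^{st}_{tj}=x^{ts}_{jt}=0$ for all $j$. Thus $x^{st}$ is a unit flow from $s$ to $t$. For $i\notin B$, let $j(i)$ be the cheapest neighbour of $i$ in $B$. By (1i),

$$1\le\sum_{i\notin B}\sum_{u\in B}x^{st}_{iu}\le\sum_{i\notin B}\Pi^s_{i\,j(i)}=\sum_{h\text{ enters }B}\pi^s_h.\qquad\square$$

## 5 Upper Bounds on the Integrality Gap

Throughout this section, $\xi$ is a fractional assignment for some $s_0\in D$, and $z$ is its cost. It appears in the analysis of the algorithm, but not in its input.

### 5.1 A greedy algorithm

The *star* of a transmission $h$ consists of the edges between $v_h$ and the other nodes of $N_h$.

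**Lemma 2** *Let $T$ be a tree whose edges belong to a set $E'$ or to the stars of a set $S$ of transmissions. For every node $s$ of $T$,*

$$P_s(T)\le\sum_{e\in E'}p_e+2\sum_{h\in S}p_h.$$

*Proof* Charge the most expensive arc leaving each node of $T^s$ to its edge in $E'$ or to a star containing it. An edge is charged at most once. The star of $h$ is charged for at most one arc leaving $v_h$. It is also charged for at most one arc entering $v_h$, because $v_h$ has at most one parent. □

An *auxiliary graph* is a multigraph $K$ on $D$ with nonnegative weights that contains an edge of weight $d(t,t')$ for every pair $t,t'\in D$. Let $K_0$ consist of exactly these edges, and let $\operatorname{mst}(K)$ be the weight of a minimum spanning tree of $K$.

For a transmission $h$, put $b_h(t)=d(N_h,t)$. Its *anchor* $t_h$ is a destination minimizing $b_h$, chosen as $v_h$ if $v_h\in D$. Its *price* is

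$$w_h=2p_h+b_h(t_h).$$

The graph $K+h$ is obtained by adding an edge $\{t_h,t\}$ of weight $b_h(t)$ for each destination $t\ne t_h$. Define

$$\rho(K)=\max_{h\in A}\frac{\operatorname{mst}(K)-\operatorname{mst}(K+h)}{w_h}.$$

```
Input: an auxiliary graph K
S ← ∅
while ρ(K) > 1 do
    h ← a transmission attaining ρ(K)
    K ← K + h,  S ← S ∪ {h}
end
return S and a minimum spanning tree of K
```

Algorithm 1: Greedy selection of transmissions

No transmission is selected twice, so the running time is polynomial. The output is *realized* in $G$ as follows:

- For each $h\in S$, take its star and a shortest path from $N_h$ to $t_h$.
- For each tree edge belonging to $K_0$, take a shortest path between its ends.
- For each tree edge $\{t_h,t\}$ added by $h$, take a shortest path from $N_h$ to $t$.

If the input is $K_0$, the realization connects $D$. Let $K'$ be the final auxiliary graph. By Lemma 2, any tree $T$ in the realization that contains $D$ satisfies

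$$P_s(T)\le\Phi:=\operatorname{mst}(K')+\sum_{h\in S}w_h\qquad s\in D.\tag{5}$$

### 5.2 Comparison with the LP bound

A *$\theta$-component* of $K$ is a connected component of the subgraph formed by the edges of weight at most $\theta$. By Kruskal's algorithm, $\operatorname{mst}(K)$ is the integral over $\theta\ge0$ of the number of $\theta$-components not containing $s_0$.

For a $\theta$-component $C$, put $B(C,\theta)=\{u\in V:d(u,C)\le\theta/2\}$. Let $e_h(\theta)$ be the number of these sets that $h$ enters. Distinct $\theta$-components are more than $\theta$ apart, so (4) applies to $B(C,\theta)$ whenever $s_0\notin C$. Therefore

$$\operatorname{mst}(K)\le\sum_h\xi_h\int_0^\infty e_h(\theta)\,d\theta.\tag{6}$$

**Lemma 3** *Every auxiliary graph satisfies $\operatorname{mst}(K)\le2z(1+\rho(K))$. If $D=V$, then $\operatorname{mst}(K)\le2z\rho(K)$.*

*Proof* Fix $h$, and write $p=p_h$ and $b=b_h$. Order $D$ by nondecreasing $b$, starting with $t_h$. For $t\ne t_h$, let $\theta_t$ be the least $\theta$ for which the $\theta$-component of $t$ contains an earlier destination. Thus $t$ is first in its component exactly when $\theta<\theta_t$.

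If $t$ is first in $C$, then $d(N_h,C)=b(t)$ and $d(v_h,C)\le p+b(t)$. Hence $h$ enters $B(C,\theta)$ only if $2b(t)\le\theta<2b(t)+2p$. With $\sigma_t=\max\{0,\theta_t-2b(t)\}$, this gives

$$\int_0^\infty e_h(\theta)\,d\theta\le2p+\sum_{t\ne t_h}\sigma_t,\tag{7}$$

where the term $2p$ accounts for the component of $t_h$.

In $K+h$, a $\theta$-component whose first destination is $t\ne t_h$ merges with that of $t_h$ exactly when $b(t)\le\theta$. Consequently,

$$\operatorname{mst}(K)-\operatorname{mst}(K+h)=\sum_{t\ne t_h}\max\{0,\theta_t-b(t)\}.$$

Since $\theta_t\le d(t_h,t)\le b(t_h)+2p+b(t)$ and $b(t_h)\le b(t)$, we have $\sigma_t\le2p$. Whenever $\sigma_t>0$, it follows that

$$\theta_t-b(t)=\sigma_t+b(t)\ge\sigma_t+\frac{\sigma_t}{2p}\,b(t_h)=\frac{w_h}{2p}\,\sigma_t.$$

Summation gives $\sum_t\sigma_t\le2p\,\rho(K)$. Together with (6) and (7), this proves the first claim.

If $D=V$, then $t_h=v_h$. The set around the component of $t_h$ then contains $v_h$ and is not entered by $h$, so the term $2p$ in (7) can be dropped. □

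Define the increasing function

$$\Psi(\lambda)=\int_0^\lambda\frac{dx}{\max\{1,x/2-1\}}=\begin{cases}\lambda,&\lambda\le4,\\4+2\ln(\lambda/2-1),&\lambda\ge4.\end{cases}$$

**Lemma 4** *If the input to Algorithm 1 satisfies $\operatorname{mst}(K)\le\lambda z$, then $\operatorname{mst}(K')\le4z$ and $\Phi\le\Psi(\lambda)z$.*

*Proof* At termination $\rho(K')\le1$, so Lemma 3 gives the first claim.

Suppose that an iteration reduces the spanning tree weight from $\lambda_1z$ to $\lambda_2z$. By Lemma 3, its ratio $\rho$ is at least $\max\{1,\lambda_1/2-1\}$. The price paid is therefore

$$\frac{(\lambda_1-\lambda_2)z}{\rho}\le\bigl(\Psi(\lambda_1)-\Psi(\lambda_2)\bigr)z.$$

Sum over the iterations, and add $\operatorname{mst}(K')=\Psi(\operatorname{mst}(K')/z)\,z$. □

**Theorem 1** *For symmetric costs, a tree $T$ containing $D$ with*

$$\max_{s\in D}P_s(T)\le(2\ln k+3)\min_{s\in D}z_s$$

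*can be found in polynomial time. In particular, $\Gamma(\mathcal X_3,k)\le2\ln k+3$.*

*Proof* Choose $s_0$ and $\xi$ such that $z=\min_sz_s$. For $t\in D$, apply (4) to the balls $\{u:d(u,t)\le\theta\}$ with $0\le\theta<d(s_0,t)$. Transmission $h$ enters them for a range of $\theta$ of length at most $p_h$. Integration gives $d(s_0,t)\le z$.

Hence $\operatorname{mst}(K_0)\le kz$. Run Algorithm 1 on $K_0$. Since $\Psi(k)\le2\ln k+3$, Lemma 4 and (5) give the first claim. The second follows from Lemma 1. □

### 5.3 Networks in the plane

We use the following theorem of Ambühl (2005). If a finite subset of the unit disk contains the centre, then the squared edge lengths of its Euclidean minimum spanning tree sum to at most 6.

These edges have length at most 1, so the bound holds for every exponent $\alpha\ge2$. With costs $\|i-j\|^\alpha$, each range $N_h$ thus has a spanning tree of cost at most $6p_h$.

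**Theorem 2** *Let $V\subset\mathbb R^2$ and $p_{ij}=\|i-j\|^\alpha$ with $\alpha\ge2$. The factor $2\ln k+3$ in Theorem 1 can then be replaced by $4+2\ln5<7.22$. If also $D=V$, it can be replaced by $2+2\ln3<4.2$.*

*Proof* Direct the spanning tree of $N_h$ away from $v_h$. If $h$ enters $B(C,\theta)$, some arc $(i,j)$ of this tree has $i\notin B(C,\theta)$ and $j\in B(C,\theta)$. Every destination nearest to $j$ is then within distance $\theta$ of $C$, and so belongs to $C$. Thus $j$ and $\theta$ determine $C$, and

$$d(j,D)\le\theta/2<d(i,C)\le p_{ij}+d(j,D).$$

The arc contributes at most $2p_{ij}$ to the integral in (6). It follows that $\operatorname{mst}(K_0)\le12z$, and Lemma 4 gives the factor $\Psi(12)=4+2\ln5$.

Now let $D=V$. In a minimum spanning tree of $K_0+h$, replace each new edge $\{v_h,t\}$ by an edge from $t$ to its nearest node in $N_h$, omitting it if $t\in N_h$. The weight is unchanged, and adding a spanning tree of $N_h$ gives a connected spanning subgraph of $K_0$. Hence $\operatorname{mst}(K_0)-\operatorname{mst}(K_0+h)\le6p_h=3w_h$.

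The second part of Lemma 3 now yields $\operatorname{mst}(K_0)\le6z$. It also allows $x/2-1$ to be replaced by $x/2$ in the proof of Lemma 4. The resulting factor is $\int_0^6dx/\max\{1,x/2\}=2+2\ln3$. □

### 5.4 The extended models

**Theorem 3** *For symmetric costs and $2\le\ell\le k$, $\Gamma(\mathcal H_\ell,k)\le2\ln(k/\ell)+9$.*

*Proof* In an optimal solution to $\mathrm{LP}(\mathcal H_\ell)$, let $\xi=\pi^{s_0}$ be the cheapest of the vectors $\pi^s$. Its cost satisfies $kz\le z(\mathrm{LP}(\mathcal H_\ell))$.

Add to $K_0$ an artificial edge of weight $4z/(\ell-1)$ between every two destinations. The resulting graph has a spanning tree of weight at most $8kz/\ell$. Run Algorithm 1 on it. By Lemma 4, $\Phi\le(4+2\ln(4k/\ell))z$, and the final tree has at most $\ell-1$ artificial edges.

Delete these edges, and realize $S$ and the remaining forest in $G$. The forest has at most $\ell$ components. If it has more than one, let $R$ contain one destination from each, including $s_0$. By (3), some tree containing $R$ needs power at most $z$ from $s_0$. This tree lies in the stars of transmissions of total power at most $z$.

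Adding these stars connects $D$. Lemma 2 gives a tree $T$ with

$$P_s(T)\le\Phi+2z\le(2\ln(k/\ell)+9)z\qquad s\in D.\qquad\square$$

## 6 Lower Bounds on the Integrality Gap

We start from a set system with a logarithmic gap, and let one transmission serve two sets at once. This almost halves the fractional cost. It saves nothing in an integer solution, because a graph has at least as many edges and components together as it has vertices.

In this section, $k$ exceeds a sufficiently large absolute constant. Until Theorem 4, we assume $2\le\ell\le k/\ln^5k$. Put

$$Q=\ell\lceil\ln k\rceil,\qquad a=k^2,\qquad n=aQ,\qquad L=\ln\frac{k}{Q\ln^3k}.$$

Then $6\ell\le Q\le2k/\ln^4k$, $n\le k^3$ and $0<L\le\ln k$.

### 6.1 The set system

**Lemma 5** *There are subsets $S_1,\dots,S_n$ of a set $U$ of size $k-1$ such that*

1. *each element lies in exactly $a$ sets, and any two elements share at most $2a/Q$ sets;*
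2. *$|S_i\triangle S_j|\ge2$ for all $i\ne j$;*
3. *the minimum number $\tau$ of sets covering $U$ exceeds $(Q-2)L$.*

*Proof* Let each element independently choose a uniformly random $a$-subset of the indices, and join the corresponding sets.

The number of sets shared by two elements is hypergeometric with mean $a/Q\ge k$. The Chernoff bound applies to this distribution (Hoeffding 1963), so twice the mean is exceeded with probability at most $e^{-k/3}$.

The size of $S_i\triangle S_j$ is binomial with mean at least $(k-1)/Q\ge\frac14\ln^4k$. It is below 2 with probability at most $\exp(-\frac1{32}\ln^4k)$. By union bounds, properties 1 and 2 hold with probability $1-o(1)$.

Let $q=\lfloor(Q-2)L\rfloor$, so that $q\le a$. An element avoids $q$ given sets with probability

$$\prod_{i=0}^{q-1}\Bigl(1-\frac a{n-i}\Bigr)\ge\Bigl(1-\frac1{Q-1}\Bigr)^q\ge e^{-q/(Q-2)}\ge\frac{Q\ln^3k}{k}.$$

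The probability that some $q$ sets cover $U$ is thus at most

$$n^q\exp\bigl(-\tfrac12Q\ln^3k\bigr)\le\exp\bigl(3Q\ln^2k-\tfrac12Q\ln^3k\bigr)=o(1).\qquad\square$$

### 6.2 The network

Let $D=U\cup\{r\}$. The non-destinations and their edges are as follows:

- There are $4\ell$ *relays*, each joined to $r$ by a *cheap* edge.
- There are $n$ *gates* $u_1,\dots,u_n$, each joined to every relay by a cheap edge.
- For every pair $\{i,j\}$ of distinct indices, a *hub* is joined to $u_i$ and $u_j$ by *unit* edges. It is said to *serve* the elements of $S_i\triangle S_j$.
- For each hub and each element $t$ it serves, a *port of $t$* is joined to the hub by a unit edge and to $t$ by a cheap edge.
- Each node mentioned so far, including the destinations, is joined to a private *dummy* node by a cheap edge.

All other edges are *prohibitive*. Choose distinct costs, in $(0,\eta)$ for cheap edges, in $(1,1+\eta)$ for unit edges, and above $n$ for prohibitive edges. Here $\eta>0$ is sufficiently small. Make the dummy edges the most expensive among the cheap ones.

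**Lemma 6** *Every tree $T$ containing $D$ satisfies $P_s(T)\ge\tau-1$ for all $s\in D$.*

*Proof* Since $\tau\le n$, we may assume that $T$ has no prohibitive edge. In $T^s$, the parent of each $t\in U\setminus\{s\}$ is a port, and the parent of that port is its hub.

Regard these hubs as the edges $\{i,j\}$ of a graph $J$ without isolated vertices. The sets indexed by the vertices of $J$ cover $U\setminus\{s\}$, so $J$ has at least $\tau-1$ vertices.

Each of these hubs uses power at least 1. So does its parent, which is one of its gates or ports. Hubs in different components of $J$ have no gate or port in common. Hence $P_s(T)$ is at least the number of edges plus the number of components of $J$, which is at least the number of vertices. □

### 6.3 A fractional solution

Every element is served by exactly $\Delta=a(n-a)=a^2(Q-1)$ hubs.

Suppose that the hub $\{i,j\}$ serves two given elements. Then either one of $S_i,S_j$ contains both and the other neither, or each contains a different one of them. By Lemma 5, at most $(2a/Q)n+a^2=3a^2$ hubs serve both.

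The next lemma supplies the trees required by $\mathcal H_\ell$. Its proof is the standard greedy colouring of hyperedges by decreasing size (cf. Chang and Lawler 1988). For $R\subseteq D$, the *trace* of a hub is the set of elements of $R$ that it serves.

**Lemma 7** *If $|R|\le\ell$, the hubs with nonempty trace can be coloured with $\Delta$ colours such that the traces in each colour class partition $R\setminus\{r\}$.*

*Proof* Fix $t\in R\setminus\{r\}$. Summing the trace size minus one over the hubs that serve $t$ gives at most $3a^2(\ell-1)<\Delta/2$. For $m\ge2$, fewer than $\Delta/(2(m-1))$ of these hubs therefore have a trace of size at least $m$.

Colour the hubs in order of nonincreasing trace size, giving different colours to hubs with intersecting traces. A hub with a trace of size $m\ge2$ conflicts with fewer than $m\Delta/(2(m-1))\le\Delta$ earlier hubs. A hub with a trace of size 1 conflicts with at most $\Delta-1$ hubs. A colour is thus always available.

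The $\Delta$ hubs serving an element of $R\setminus\{r\}$ receive distinct colours, so every colour occurs exactly once among them. □

**Proposition 2** *For sufficiently small $\eta$, $\mathrm{LP}(\mathcal H_\ell)$ has a feasible solution in which every $\pi^s$ costs at most*

$$\Bigl(\frac Q2+\ell\Bigr)\frac Q{Q-1}+3.$$

*Proof* Put $\varphi=1/\Delta$ and $\psi=a\varphi/4$.

*Tree and path variables.* For $t\in U$, let $F^t$ be the unit flow spread evenly over the paths

$$r\to\text{relay}\to u_j\to\text{hub }\{i,j\}\to\text{port of }t\to t\qquad(t\in S_i,\ t\notin S_j).$$

The flow thus uses the gate of the set that does not contain $t$. Put $F^r=0$. The following table gives the flow values and defines a vector $g$, which is zero on all other arcs.

| Arc | $F^t$, if nonzero | $g$ | $g$ on the reverse arc |
|---|---|---|---|
| $r$ → relay | $1/(4\ell)$ | $1/(2\ell)$ | $0$ |
| relay → gate | $\psi/\ell$ | $2\psi$ | $\psi$ |
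| gate → hub | $\varphi$ | $2\varphi$ | $\varphi$ |
| hub → port, port → element | $\varphi$ | $\varphi$ | $0$ |

With $\bar F^s_{ij}=F^s_{ji}$, set

$$y_{ij}=g_{ij}+g_{ji},\qquad X^s=g-F^s+\bar F^s,\qquad x^{st}=\bar F^s+F^t.$$

Only one flow passes through each port, so $F^s+F^t\le g$ for $s\ne t$. Hence $0\le x^{st}\le X^s$, and (1c), (1g) and (1h) hold.

In $g$, the in-degree is 0 at $r$ and 1 at each element. For $s\ne r$, reversing $F^s$ changes it to 1 at $r$ and 0 at $s$. The in-degrees and out-degrees of all other nodes are preserved. This proves (1a).

The dummy nodes have degree zero. The degrees of the other non-destinations in $X^s$ are:

| Node | In-degree | Out-degree |
|---|---|---|
| relay | $1/(2\ell)+n\psi$ | $2n\psi$ |
| gate | $(2\ell a+n-1)\varphi$ | $(\ell a+2n-2)\varphi$ |
| hub $\{i,j\}$ | $4\varphi$ | $(2+\lvert S_i\triangle S_j\rvert)\varphi$ |
| port | $\varphi$ | $\varphi$ |

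We have $n\psi=Q/(4(Q-1))\in[\frac14,\frac12]$, $\ell a\le n-1$ and $3n\varphi\le1$. With property 2 of Lemma 5, each in-degree is therefore at most 1 and at most the out-degree. The values of $y$ in the four rows of the first table are $1/(2\ell)$, $3\psi$, $3\varphi$ and $\varphi$. None exceeds the in-degree of a non-destination end node. Thus (1b) and (1e) hold, and the variables defined so far lie in $[0,1]$.

*Random trees.* Fix $R$ with $2\le|R|\le\ell$, and a colouring as in Lemma 7. For each coloured hub, fix an element $t$ of its trace, and assign to the hub the gate from which $F^t$ enters it.

Choose a colour and a relay uniformly and independently. The tree $T_R$ joins the relay to $r$ and to the assigned gates of the hubs of that colour. It joins each such hub to its assigned gate and, through its ports, to its trace. Since the traces partition $R\setminus\{r\}$, this is a tree containing $R$.

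A hub appears with probability at most $\varphi$. Each $F^t$ enters at most $a$ hubs from a given gate, so a gate appears with probability at most $\ell a\varphi$. For $s\in R$, constraint (2a) is now checked edge by edge:

- An edge at $r$ appears with probability $1/(4\ell)$. It leaves $r$ if $s=r$, and enters $r$ otherwise. In that direction, $X^s\ge1/(4\ell)$.
- A relay–gate edge appears with probability at most $\ell a\varphi/(4\ell)=\psi$, and $X^s\ge\psi$ in both directions.
- A gate–hub edge appears with probability at most $\varphi$, and $X^s\ge\varphi$ in both directions.
- An edge at a port of $t$ appears with probability at most $\varphi$. It points away from $t$ if $s=t$, and towards $t$ otherwise. In that direction, $X^s=\varphi$.

*Power variables.* Define

$$\mu^s_i=\begin{cases}\ell a\varphi,&i\text{ is a gate},\\2\varphi,&i\text{ is a hub serving }s,\\\varphi,&i\text{ is any other hub, or a port of }s,\\0,&\text{otherwise.}\end{cases}$$

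In $\pi^s$, give the arcs leaving $i$ total weight 1 if $i\in D$, and total weight $X^s(\delta^-(i))$ otherwise. This total is at least $\mu^s_i$. Put weight $\mu^s_i$ on the most expensive unit arc leaving $i$, if there is one, and the rest on the arc to the dummy of $i$. Neither arc ends at a destination, so (1f) holds.

It remains to check (1d), (1i) and (2b) for each arc $(i,j)$.

- If the arc is prohibitive, all three left-hand sides vanish.
- If it is cheap, $\Pi^s_{ij}$ is the total weight at $i$. At a destination, the left-hand sides are at most 1. At a non-destination they are at most the in-degree, by (1b), by (1g)–(1h), and by (2a), respectively.
- If it is a unit arc, $\Pi^s_{ij}=\mu^s_i$. At a gate, the left-hand sides are at most $2\varphi$, $a\varphi$ and $\ell a\varphi$. At a hub they are at most $\varphi$, except that $\bar F^s$ can add $\varphi$ when the hub serves $s$. At a port of $s$ they are at most $\varphi$, and at other ports they vanish.

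The solution is thus feasible. There are $\Delta$ hubs serving an element $s$, and $\Delta$ ports of $s$. Hence

$$\sum_i\mu^s_i\le\binom n2\varphi+n\ell a\varphi+2\le\Bigl(\frac Q2+\ell\Bigr)\frac Q{Q-1}+2.$$

The cost of $\pi^s$ is at most $(1+\eta)\sum_i\mu^s_i+\eta|V|$, which proves the claim. □

### 6.4 Consequences

**Theorem 4** *For symmetric costs, all sufficiently large $k$ and all $2\le\ell\le k$,*

$$\Gamma(\mathcal H_\ell,k)\ge2\ln(k/\ell)-10\ln\ln k.$$

*In particular, $2\ln k-O(\ln\ln k)\le\Gamma(\mathcal X_3,k)\le2\ln k+3$.*

*Proof* If $\ell>k/\ln^5k$, the right-hand side is negative. Otherwise, Lemmas 5 and 6 and Proposition 2 give

$$\Gamma(\mathcal H_\ell,k)\ge\frac{(Q-2)L-1}{(Q/2+\ell)Q/(Q-1)+3}.$$

Since $Q\ge\ell\ln k$, the denominator is $\frac Q2(1+O(1/\ln k))$. As $L\le\ln k$, the ratio is at least

$$2L-O(1)=2\ln(k/\ell)-8\ln\ln k-O(1),$$

with absolute implied constants. This proves the first claim. The second follows from $\Gamma(\mathcal X_3,k)\ge\Gamma(\mathcal H_2,k)$ and Theorem 1. □

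*Remark 1* Ivanova and Haugland (2019) also give a flow-based model $\mathcal F_3$. With root $r$ and all joint flows equal to zero, the vectors $F$, $g$ and $\pi$ of Proposition 2 are feasible in its relaxation. The lower bound $2\ln k-O(\ln\ln k)$ therefore applies to it too. We claim no upper bound for $\mathcal F_3$.

In the lossless, interference-free model, network coding achieves a multicast rate exactly when every cut between the source and a receiver has at least that capacity. The minimum energy per packet is then $z_s$ (Wu et al. 2005; Lun et al. 2006). With routing alone it is $\min_TP_s(T)$.

**Corollary 1** *Consider this model with symmetric costs, one source and $k-1$ receivers. The supremum of the ratio between routing energy and coding energy lies between $2\ln k-O(\ln\ln k)$ and $2\ln k+3$.*

*Proof* Theorem 1 gives the upper bound. Lemma 6 and Proposition 2 hold for each source separately. With Lemma 1 and $\ell=2$, the calculation in Theorem 4 therefore gives the lower bound. □

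## 7 Conclusion and Future Work

The path variables of $\mathcal X_3$ reduce an unbounded integrality gap to $(2+o(1))\ln k$ for symmetric costs, and to a constant in the plane when $\alpha\ge2$. Replacing the paths by trees on $k^{o(1)}$ destinations, as in $\mathcal H_\ell$, leaves the leading term unchanged.

The second-order term of the gap remains open, as does the exact gap in the plane. The bound 7.22 is far above the values seen in experiments, and a full explanation of those values may require a probabilistic analysis.

Our lower bound also leaves room for other kinds of inequalities. The fractional solution in Section 6 lets two flows share a transmission although they reach its sender along different arcs, which cannot happen in a tree. Constraints that tie the power of a node to its entering arc are therefore natural candidates for a stronger formulation.

## References

Ambühl C (2005) An optimal bound for the MST algorithm to compute energy efficient broadcast trees in wireless networks. In: Proceedings ICALP 2005, LNCS 3580:1139–1150

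Bauer J, Haugland D, Yuan D (2008) Analysis and computational study of several integer programming formulations for minimum-energy multicasting in wireless ad hoc networks. Networks 52(2):57–68

Byrka J, Grandoni F, Rothvoß T, Sanità L (2013) Steiner tree approximation via iterative randomized rounding. J ACM 60(1):6

Caragiannis I, Flammini M, Moscardelli L (2013) An exponential improvement on the MST heuristic for minimum energy broadcasting in ad hoc wireless networks. IEEE/ACM Trans Netw 21(4):1322–1331

Caragiannis I, Kaklamanis C, Kanellopoulos P (2006) Energy-efficient wireless network design. Theory Comput Syst 39(5):593–617

Chang WI, Lawler EL (1988) Edge coloring of hypergraphs and a conjecture of Erdős, Faber, Lovász. Combinatorica 8(3):293–295

Dinur I, Steurer D (2014) Analytical approach to parallel repetition. In: Proceedings STOC 2014, pp 624–633

Goel A, Khanna S (2008) On the network coding advantage for wireless multicast in Euclidean space. In: Proceedings IPSN 2008

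Goemans MX, Williamson DP (1995) A general approximation technique for constrained forest problems. SIAM J Comput 24(2):296–317

Guha S, Khuller S (1999) Improved methods for approximating node weighted Steiner trees and connected dominating sets. Inf Comput 150(1):57–74

Guha S, Moss A, Naor J, Schieber B (1999) Efficient recovery from power outage. In: Proceedings STOC 1999, pp 574–582

Hajiaghayi MT, Yun C (2026) Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58(301):13–30

Ivanova M (2016) Shared multicast trees in ad hoc wireless networks. In: Proceedings ISCO 2016, LNCS 9849:273–284

Ivanova M, Haugland D (2019) Integer programming formulations for the shared multicast tree problem. J Comb Optim 38

Leggieri V, Nobili P, Triki C (2008) Minimum power multicasting problem in wireless networks. Math Meth Oper Res 68:295–311

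Lun DS, Ratnakar N, Médard M, Koetter R, Karger DR, Ho T, Ahmed E, Zhao F (2006) Minimum-cost multicast over coded packet networks. IEEE Trans Inf Theory 52(6):2608–2623

Papadimitriou I, Georgiadis L (2006) Minimum-energy broadcasting in multi-hop wireless networks using a single broadcast tree. Mobile Netw Appl 11(3):361–375

Robins G, Zelikovsky A (2005) Tighter bounds for graph Steiner tree approximation. SIAM J Discrete Math 19(1):122–134

Wieselthier JE, Nguyen GD, Ephremides A (2000) On the construction of energy-efficient broadcast and multicast trees in wireless networks. In: Proceedings IEEE INFOCOM 2000, pp 585–594

Wu Y, Chou PA, Kung S-Y (2005) Minimum-energy multicast in mobile ad hoc networks using network coding. IEEE Trans Commun 53(11):1906–1918

Yuan D, Haugland D (2012) Dual decomposition for computational optimization of minimum-power shared broadcast tree in wireless networks. IEEE Trans Mobile Comput, pp 2008–2019

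Zosin L, Khuller S (2002) On directed Steiner trees. In: Proceedings SODA 2002, pp 59–63
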